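# The Reach of a Single Property: When Property Multicalibration Implies Full Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional forecast supplies a predictor for any scalar property $\Gamma$ of any statistic of the label. We ask for which elicitable $\Gamma$ the multicalibration of all these predictors forces the forecast itself to be multicalibrated.

For atomless forecasts, under mild regularity conditions, this happens if and only if $\Gamma$ is not a quasi-arithmetic mean. For quantiles, correct *coverage* at a single level already suffices. We prove a dimension-free quantitative version of this that is tight up to a squared logarithm.

On finite label spaces there is an infinite hierarchy. An analytic identification function solves a first-order differential equation, and the implication holds on $d$ labels if and only if that equation has at least $d-2$ nonlinear monomials. For example, the minimizer of the log-cosh loss works on three labels and fails on four.

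As an application to risk assessment, we show that any one expectile other than the mean works on every label space, while the mean and all quantiles together do not.

## 1 Introduction

Let $(X,Y)$ be a random feature–label pair, and let $\Gamma$ be a scalar distributional property, such as the mean or a quantile. A predictor is *$\Gamma$-calibrated* if, given that it predicts $\gamma$, the label distribution has property value $\gamma$. It is *multicalibrated* if the same holds within each group of a given collection [HKRR18]. Noarov and Roth [NR23] determined when this is a sensible demand. Under mild conditions, the true predictor of a continuous property is always calibrated exactly when the property is elicitable.

Now consider a forecaster who outputs an entire label distribution $F$. For any statistic $v$, such as the loss of a portfolio or a conformity score, a user can compute $\Gamma$ of the forecast law of $v(Y)$ and test this number for calibration. The statistic looks only at the label, and the test conditions only on one real number. If $\Gamma$ is sensible, a truthful forecaster passes all these tests. So does any *fully calibrated* forecaster, meaning one for which the law of $Y$ given $F$ is $F$.

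We study the converse. Say that $\Gamma$ *certifies* a class of forecasts if, within that class, only the fully calibrated ones pass all the tests.

**Our motivation.** The characterization of [NR23] says which properties never reject a truthful forecaster. It leaves open how these properties compare in their ability to reject anybody else.

1. Which elicitable properties certify full calibration?
2. If a forecast passes the tests approximately, how well calibrated must it be?
3. When does calibration for one property imply calibration for another?
4. Which risk measures can validate an entire risk model?

### 1.1 Our results

1. **A dichotomy for atomless forecasts.** A regular property certifies atomless forecasts if and only if it is not of the form $u^{-1}(\mathbb E[u(Z)])$. Thus multicalibration for any one nonlinear property, over all statistics, yields multicalibration for every identifiable property. See Theorem 1 in Section 3.

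2. **Coverage at one level suffices.** Suppose that the forecast $\tau$-quantile of every statistic has coverage within $\varepsilon$ of $\tau$, with no conditioning on the prediction. Then an atomless forecast has smooth calibration error $O_\tau(\varepsilon\log^2(1/\varepsilon))$ along all one-dimensional projections. The constant does not depend on the label space. See Theorem 2 in Section 4.

3. **An exact hierarchy on finite label spaces.** To an analytic property we attach a set of integers, its *spectrum*. The property certifies forecasts on $d$ labels exactly when its spectrum has at least $d$ elements. Beyond that threshold, implications between properties are exactly inclusions of spectra. Every finite threshold $d\ge2$ occurs. See Theorem 3 in Section 5.

4. **Applications to risk assessment.** Each expectile other than the mean certifies all forecasts, with or without atoms. So does every analytic convex shortfall risk measure other than the mean and the entropic risk. In contrast, a miscalibrated forecast on four labels can pass the tests for the mean and for all quantiles at once. See Section 6.

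### 1.2 Additional related work

**Multicalibration.** Recent work gives rates for multicalibrating a given property or a given finite list of properties [HLSS25, CLNR26, LBPK26]. Our question concerns what such guarantees imply. Dwork et al. [DKRRY22] study multicalibration of statistics that are linear under mixtures. Up to monotone reparameterization, these are the exceptions in our Theorem 1. The error measure in our Theorem 2 is a smooth relative of decision calibration [ZKSME21] and of projected smooth calibration [GHR24].

**Hierarchies of calibration.** Full calibration is also called auto-calibration. Gneiting and Resin [GR23] show that it implies calibration for identifiable properties. They also show that calibration of all quantiles and thresholds *of the label itself* does not imply it. Resin, Yang and Gneiting [RYG26] extend these hierarchies.

The closest converse we know is due to Derr, Finocchiaro and Williamson [DFW25, Proposition 29]. On finite label spaces, they recover full calibration when the entire forecast vector is unbiased given each binary elicitable property. That hypothesis is essentially the one in our Lemma 1. Our task is to reach it from $\Gamma$-calibration, which gives only one scalar equation on each level set.

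**Diagnostics based on statistics.** Our statistics are the simple pre-rank functions of Allen, Ziegel and Ginsbourger [AZG23]. Other diagnostics let the statistic depend on the forecast [KKP22] or on the conditioning data [M+23], and Modrák et al. show that this latter freedom can expose any incorrect posterior. Theorem 2 uses neither freedom. For binary labels, uniformity of the randomized probability integral transform is known to imply full calibration [GR13, Theorem 2.11].

## 2 Preliminaries

### 2.1 Forecasts and properties

The label space $\mathcal Y$ is a standard Borel space. A *forecast* is $F=f(X)$, where $f$ is a Markov kernel from features to labels. It is *atomless* if $F$ almost surely has no atoms.

A *statistic* is a bounded measurable map $a:\mathcal Y\to\mathbb R$. We write
$$a(F)=\int a\,dF,\qquad a(R)=a(Y)-a(F),$$
where $R=\delta_Y-F$ is the residual. The law of $a$ under $F$ is denoted $a_*F$. When $|\mathcal Y|=d$, statistics are vectors in $\mathbb R^d$, and functions are applied to them coordinatewise.

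Properties are defined on compactly supported distributions on $\mathbb R$. Our standing assumption is a pointwise version of Assumption 1 of [NR23]. It describes essentially the deviation means of Daróczy [D72].

**Definition 1 (Regular Property).** A property $\Gamma$ is *regular* if $\Gamma(P)$ is the root of $\gamma\mapsto\int V(\gamma,z)\,dP(z)$ for an identification function $V:\mathbb R^2\to\mathbb R$ such that:

- $V$ is continuous and $V(z,z)=0$;
- $V$ is strictly increasing in $\gamma$;
- $V$ is Lipschitz in $\gamma$ on compact subsets of $\mathbb R^2$.

A regular property is elicited by an antiderivative of $V$. Quantiles are not regular, and we treat them separately.

### 2.2 Universal calibration and certification

**Definition 2 (Universal $\Gamma$-Calibration).** For a statistic $v$, let $\Gamma_v=\Gamma(v_*F)$. The forecast is *universally $\Gamma$-calibrated* if for every $v$,
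$$\Gamma\big(\mathrm{Law}(v(Y)\mid\Gamma_v)\big)=\Gamma_v\quad\text{almost surely}.$$

For regular $\Gamma$ this says $\mathbb E[V(\Gamma_v,v(Y))\mid\Gamma_v]=0$. Fully calibrated forecasts satisfy it by the tower rule.

**Definition 3 (Certification).** $\Gamma$ *certifies* a class of forecasts if, for every data distribution, each universally $\Gamma$-calibrated forecast in the class is fully calibrated.

**Multicalibration.** The multicalibrated version of each notion requires it to hold conditionally on $X\in G$, for every group $G$ of positive mass in a collection $\mathcal G$. Our implications hold for every data distribution, so they apply group by group, and we omit groups from the notation. For a certifying property, the conclusion is $\mathrm{Law}(Y\mid F,X\in G)=F$. The tower rule then gives multicalibration of every identifiable property of $F$, including joint multicalibration of identifiable pairs.

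### 2.3 A key tool: sweeping a hyperplane

For statistics $n,b$, define
$$h(n;b)=\mathbb E\big[\mathbf 1\{n(F)\ge0\}\,b(R)\big],\qquad \Phi(n)=h(n;n).$$
The map $h$ is linear in $b$. Also $h(n;1)=0$, and $h(\lambda n;b)=h(n;b)$ for $\lambda>0$. The first lemma is the Cramér–Wold argument [CW36].

**Lemma 1.** If $h(n;b)=0$ for all finite-valued statistics $n,b$, then $F$ is fully calibrated. If $\mathcal Y$ is finite, a dense set of $n$ suffices. A property that certifies all forecasts on all finite label spaces does so on every label space.

*Proof.* Fix finite-valued $b,a_1,\dots,a_k$. The signed measure
$$B\mapsto\mathbb E\big[\mathbf 1\{(a_1(F),\dots,a_k(F))\in B\}\,b(R)\big]$$
vanishes on closed halfspaces. Its Fourier transform therefore vanishes, so it is zero. These events form an algebra generating $\sigma(F)$, and hence $\mathbb E[b(R)\mid F]=0$. Letting $b$ run over the indicators of a countable generating algebra of $\mathcal Y$ gives full calibration.

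For the second claim, approach any $n$ from above in every coordinate within the dense set. The indicators in the definition of $h$ converge pointwise.

For the third, finite-valued $n$ and $b$ factor through a map $\pi$ onto a finite set. The forecast $\pi_*F$ for $\pi(Y)$ inherits universal calibration. It is therefore fully calibrated, which gives $h(n;b)=0$. ∎

**Definition 4 (Sweep).** A *sweep* is a family of statistics $(n_\gamma)_{\gamma\in\mathbb R}$ that is strictly increasing in $\gamma$ for each $y$, is locally Lipschitz in $\gamma$ uniformly in $y$, and satisfies $n_{-M}<0<n_M$ for some $M$. Its *root* is the random variable $T$ with $n_T(F)=0$. The sweep is *calibrated* if $\mathbb E[n_T(Y)\mid T]=0$.

For regular $\Gamma$, universal calibration means that all sweeps $n_\gamma=V(\gamma,v(\cdot))$ are calibrated.

**Lemma 2 (Sweeping Identity).** If a sweep has a right derivative $\dot n_\gamma$ everywhere, then for $s<t$,
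$$\mathbb E\big[\mathbf 1\{s<T\le t\}\,n_T(Y)\big]=\Phi(n_t)-\Phi(n_s)-\int_s^t h(n_\gamma;\dot n_\gamma)\,d\gamma.$$

*Proof.* Put $r(\gamma)=n_\gamma(R)$, so that $r(T)=n_T(Y)$. Considering the cases $T\le s$, $s<T\le t$ and $T>t$ gives
$$\mathbf 1\{T\le t\}r(t)-\mathbf 1\{T\le s\}r(s)=\mathbf 1\{s<T\le t\}r(T)+\int_s^t\mathbf 1\{T\le\gamma\}\,\dot n_\gamma(R)\,d\gamma.$$
Take expectations, using $\{T\le\gamma\}=\{n_\gamma(F)\ge0\}$. ∎

**Lemma 3.**

(a) $F$ is universally mean-calibrated if and only if $\Phi\equiv0$.

(b) Suppose $\Phi\equiv0$ and $\dot n_\gamma(y)$ is right-continuous in $\gamma$. Then the sweep is calibrated if and only if $h(n_\gamma;\dot n_\gamma)=0$ for every $\gamma$.

(c) Let $a,b$ be statistics with $\inf b>0$. Suppose calibrated sweeps converge to $\gamma b-a$, uniformly in $y$ and locally uniformly in $\gamma$. Then $\gamma b-a$ is calibrated.

*Proof.* (a) For $n_\gamma=\gamma-a$, the integral in Lemma 2 vanishes. So this sweep is calibrated exactly when $\Phi(\gamma-a)$ is constant in $\gamma$. That function is zero for $\gamma<\inf a$.

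(b) By Lemma 2, calibration means that $h(n_\gamma;\dot n_\gamma)=\mathbb E[\mathbf 1\{T\le\gamma\}\dot n_\gamma(R)]$ vanishes for almost every $\gamma$. This function is right-continuous.

(c) By monotonicity, the roots converge uniformly to $a(F)/b(F)$. Pass to the limit in $\mathbb E[w(T)n_T(Y)]=0$ for continuous $w$. ∎

Part (b) guides our analysis. Once means are calibrated, a sweep tests the residual on the halfspace $\{n(F)\ge0\}$ in the direction of its velocity. A property certifies if its sweeps pass through each $n$ with enough different velocities.

## 3 Certification and nonlinearity

A *quasi-arithmetic mean* is a property $P\mapsto u^{-1}(\int u\,dP)$ with $u$ continuous and strictly increasing.

**Theorem 1 (Dichotomy for Atomless Forecasts).** Let $\Gamma$ be regular. If $\Gamma$ is not a quasi-arithmetic mean, it certifies atomless forecasts on every label space. If it is one, it fails to certify atomless forecasts on $[0,1)$.

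We need two lemmas. The first lets deterministic statistics simulate randomized ones, in the spirit of the purification theorem of [DWW51].

**Lemma 4 (Purification).** Let $F$ be atomless, and let $K$ be a Markov kernel from $\mathcal Y$ to a compact interval $I$. Fix countably many bounded measurable functions $g$ on $I$, and write $Kg(y)=\int g(z)K(y,dz)$. There are random statistics $v_k:\mathcal Y\to I$, independent of $(F,Y)$, such that:

1. given $(F,Y)$, the law of $v_k(Y)$ is $K(Y,\cdot)$;
2. $(g\circ v_k)(F)\to(Kg)(F)$ almost surely for each of these $g$.

Consequently, if $F$ is universally calibrated for a regular $\Gamma$, then the sweep $n_\gamma=KV(\gamma,\cdot)$ is calibrated.

*Proof.* Represent $K(y,\cdot)$ as the law of $\kappa(y,U)$, with $\kappa$ measurable and $U$ uniform. Identify $\mathcal Y$ with a Borel subset of $[0,1)$, and cut it into dyadic cells $C$ of length $2^{-k}$. Take independent uniform variables $U_C$, and set $v_k(y)=\kappa(y,U_C)$ for $y\in C$. This gives (1).

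Given $F$, the variable $(g\circ v_k)(F)$ is a sum of independent terms. Its mean is $(Kg)(F)$, and its variance is at most
$$\|g\|_\infty^2\sum_CF(C)^2\le\|g\|_\infty^2\max_CF(C).$$
This tends to zero because $F$ is atomless. We get convergence in $L^2$, and a diagonal subsequence gives (2).

For the last claim, use $g=V(\gamma,\cdot)$ for rational $\gamma$. By monotonicity, $\Gamma_{v_k}$ converges almost surely to the root $T$ of $n_\gamma$. For continuous $w$, universal calibration and uniform continuity on $I^2$ give
$$0=\mathbb E[w(\Gamma_{v_k})V(\Gamma_{v_k},v_k(Y))]=\mathbb E[w(T)V(T,v_k(Y))]+o(1).$$
By (1), the last expectation is $\mathbb E[w(T)n_T(Y)]$. ∎

**Lemma 5.** Let $\Gamma$ be regular and not a quasi-arithmetic mean. There are $z_1,\dots,z_5$ and $\gamma_0$ such that $\mathbf V(\gamma)=(V(\gamma,z_i))_{i\le5}$ satisfies:

- $\mathbf V$ is differentiable at $\gamma_0$;
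- $\mathbf V(\gamma_0)$ has entries of both signs;
- $1$, $\mathbf V(\gamma_0)$ and $\mathbf V'(\gamma_0)$ are linearly independent.

*Proof.* For a triple $z_1,z_2,z_3$, consider the determinant with columns $(1,V(\gamma,z_i),\partial_\gamma V(\gamma,z_i))^\top$. It is defined for almost every $\gamma$.

Suppose that for some triple it is nonzero on a set of positive measure. We may take this set inside some $(-M,M)$. Add $z_4=-M$ and $z_5=M$, and choose $\gamma_0$ in the set where all five functions are differentiable. This gives the conclusion.

Otherwise every such determinant vanishes almost everywhere. Fix $M$. For $|\gamma|<M$, put $B(\gamma)=V(\gamma,-M)-V(\gamma,M)>0$. For each $z$, the ratio
$$\frac{V(\gamma,-M)-V(\gamma,z)}{B(\gamma)}$$
is locally Lipschitz in $\gamma$. Up to sign, its derivative is the determinant for $(-M,M,z)$ divided by $B^2$. So the ratio is a function $u_M(z)$ of $z$ alone. Since $V(\gamma,\gamma)=0$,
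$$V(\gamma,z)=B(\gamma)\big(u_M(\gamma)-u_M(z)\big).$$
Setting $\gamma=0$ shows that $u_M$ is an increasing affine function of $u=-V(0,\cdot)$, which does not depend on $M$. Hence for every $\gamma$, $V(\gamma,\cdot)$ is a positive multiple of $u(\gamma)-u(\cdot)$. The signs of $V$ make $u$ strictly increasing. So $\Gamma$ is a quasi-arithmetic mean, a contradiction. ∎

*Proof of Theorem 1.* **Nonlinear properties.** Let $F$ be atomless and universally $\Gamma$-calibrated. Apply Lemma 5, and write $\mathbf V,\mathbf V'$ for the values at $\gamma_0$.

Since $\mathbf V$ has entries of both signs, some strictly positive probability vector $q$ has $q\cdot\mathbf V=0$. The vector $\mathbf V'$ is nonnegative and nonzero, so $c=q\cdot\mathbf V'>0$. By linear independence, there are $\xi,\zeta\in\mathbb R^5$ with
$$(\xi\cdot1,\ \xi\cdot\mathbf V,\ \xi\cdot\mathbf V')=(0,-c,0),\qquad(\zeta\cdot1,\ \zeta\cdot\mathbf V,\ \zeta\cdot\mathbf V')=(0,0,c).$$

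Let $a$ be any statistic, and let $b$ be any statistic in a small fixed uniform neighborhood of $1$. For small $s>0$, the weights
$$q+s\,a(y)\,\xi+(b(y)-1)\,\zeta$$
define a kernel $K_s$ from $\mathcal Y$ to $\{z_1,\dots,z_5\}$. By Lemma 4, the sweep $n^s_\gamma=K_sV(\gamma,\cdot)$ is calibrated. Differentiability at $\gamma_0$ gives
$$\frac{n^s_{\gamma_0+s\theta}(y)}{cs}\longrightarrow\theta\,b(y)-a(y)\qquad(s\downarrow0),$$
uniformly in $y$ and locally uniformly in $\theta$. This rescaling preserves calibration, so the sweep $\theta b-a$ is calibrated by Lemma 3(c).

Taking $b=1$ gives $\Phi\equiv0$ by Lemma 3(a). Lemma 3(b) at $\theta=0$ then gives $h(-a;b)=0$. By linearity this holds for all $b$, and Lemma 1 applies.

**Quasi-arithmetic means.** This is the elementary direction, and we do not count it among our contributions. It follows from the familiar telescoping property of exponential smoothing. Mean calibration on $u\circ v$ gives $\Gamma$-calibration on $v$, so it is enough to treat the mean.

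Let $X=Y$ be uniform on $\mathbb R/\mathbb Z$. Let $f(y)$ be the law of $y-E$ modulo 1, where $E$ is a standard exponential variable. For a statistic $a$, the forecast mean
$$\mu(y)=\int_0^\infty a(y-t)e^{-t}\,dt$$
is periodic and Lipschitz, with $\mu'=a-\mu$ almost everywhere. So for continuous $w$,
$$\mathbb E[w(a(F))\,a(R)]=\int_0^1w(\mu)\,\mu'\,dy=0.$$
However, $F$ determines $Y$ as the only discontinuity of its density on the circle. It is therefore not fully calibrated. ∎

## 4 Certification from quantile coverage

Fix $\tau\in(0,1)$, and let $q_v$ be the lower $\tau$-quantile of $v_*F$. The set $\{y:v(y)\le q_v\}$ is the prediction set that the forecast assigns to the conformity score $v$. Quantile multicalibration asks that it have correct coverage conditionally on $q_v$ [JNRR23]. We will need only unconditional coverage.

**Definition 5 (Coverage Error and Projection Error).** $F$ has *coverage error at most $\varepsilon$* if every statistic $v$ satisfies
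$$\Pr[v(Y)<q_v]\le\tau+\varepsilon,\qquad\Pr[v(Y)\le q_v]\ge\tau-\varepsilon.$$
Its *projection error* is
$$\mathrm{Proj}(F)=\sup\big|\mathbb E[W(a(F))\,b(R)]\big|,$$
where the supremum is over statistics with $|a|,|b|\le1$ and 1-Lipschitz maps $W:[-1,1]\to[-1,1]$.

Approximating indicators by Lipschitz functions and applying Lemma 1 shows that $\mathrm{Proj}(F)=0$ exactly when $F$ is fully calibrated.

**Theorem 2 (Coverage $\Rightarrow$ Calibration).** There is an absolute constant $C$ such that every atomless forecast with coverage error at most $\varepsilon\in(0,\frac12]$ satisfies
$$\mathrm{Proj}(F)\le\frac{C}{\min\{\tau,1-\tau\}}\;\varepsilon\log^2\frac1\varepsilon.$$
In particular, an atomless forecast has coverage error zero at a single level $\tau$ if and only if it is fully calibrated.

The dependence on $\varepsilon$ is tight up to the logarithms. To see this, let $F$ always be uniform on $[0,1]$, and let $Y$ have density $1\pm2\varepsilon$ on the two halves. The coverage error is at most the total variation distance $\varepsilon$, while $\mathrm{Proj}(F)\ge2\varepsilon$.

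The main step builds a calibration weight into the distribution function of a randomized score.

**Lemma 6.** Under the assumptions of Theorem 2, let $|a|,|b|\le1$, let $U:\mathbb R\to[-1,1]$ be 1-Lipschitz, and let $|t|\le\frac16$. Define $T_t$ by
$$T_t=a(F)-t\,b(F)\,U(T_t).$$
With $c=\min\{\tau,1-\tau\}/4$, we have $\big|t\,\mathbb E[U(T_t)\,b(R)]\big|\le2\varepsilon/c$.

*Proof.* The family $n_\gamma=\gamma-a+tU(\gamma)b$ is a sweep with slopes in $[\frac56,\frac76]$. Its root is $T_t\in(-2,2)$, and $|n_\gamma|<4$ for $|\gamma|\le2$.

Let $K(y,\cdot)$ have distribution function $\tau+c\,n_\gamma(y)$ for $\gamma\in[-2,2]$, interpolated linearly to $0$ at $-3$ and to $1$ at $3$. These functions are 1-Lipschitz and strictly increasing on $[-3,3]$. Their average under $F$ crosses $\tau$ at $T_t$.

Apply Lemma 4 to the indicators of half-lines with rational endpoints. Then $q_{v_k}\to T_t$ almost surely. Given $(F,Y)$, the variable $v_k(Y)$ has density at most 1. Hence for each $\eta>0$, both $\Pr[v_k(Y)<q_{v_k}]$ and $\Pr[v_k(Y)\le q_{v_k}]$ are within $2\eta+\Pr[|q_{v_k}-T_t|>\eta]$ of
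$$\Pr[v_k(Y)\le T_t]=\tau+c\,\mathbb E[n_{T_t}(Y)].$$
The coverage bounds hold for every realization of $v_k$. Averaging them and taking limits gives $|\mathbb E[n_{T_t}(Y)]|\le\varepsilon/c$. Since $n_{T_t}(F)=0$,
$$n_{T_t}(Y)=-a(R)+t\,U(T_t)\,b(R).$$
Subtracting the case $t=0$ finishes the proof. ∎

When the coverage error is zero, we can divide by $t$ and let $t\to0$ to get $\mathrm{Proj}(F)=0$. The converse in Theorem 2 follows by conditioning on $F$. For positive error, choosing $t$ of order $\sqrt\varepsilon$ would give a bound of order $\sqrt\varepsilon$. Appendix A obtains the nearly linear bound by using analyticity in $t$.

**Remark 1.** We used atomlessness only through Lemma 4. If the tests may use randomized statistics, then the positive parts of Theorems 1 and 2 hold for all forecasts.

## 5 Finite label spaces and the spectrum of a property

When forecasts have atoms, randomized statistics can no longer be simulated, and finer features of the property matter.

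Call a regular property *analytic* if $V$ is real-analytic and $\partial_zV<0$ everywhere. Then $V(\gamma,\cdot)$ is an analytic diffeomorphism onto an open interval $I_\gamma\ni0$. So there is a unique analytic function $\beta_\gamma$ on $I_\gamma$ with
$$\partial_\gamma V(\gamma,z)=\beta_\gamma\big(V(\gamma,z)\big).$$

**Definition 6 (Spectrum).** The *spectrum* of an analytic property is
$$J(\Gamma)=\{0,1\}\cup\{j\ge2:\ \beta_\gamma^{(j)}(0)\ne0\text{ for some }\gamma\}.$$

The spectrum does not depend on the choice of $V$. Testing on two-point distributions shows that any other choice is $c(\gamma)V$ with $c>0$. This replaces $\beta_\gamma(t)$ by $(c'/c)t+c\,\beta_\gamma(t/c)$.

**Theorem 3 (The Spectrum Characterizes Certification).** Let $\Gamma,\Gamma'$ be analytic.

1. $\Gamma$ certifies all forecasts on $d$ labels if and only if $d\le|J(\Gamma)|$. It certifies all forecasts on an infinite label space if and only if $J(\Gamma)$ is infinite.
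2. On $d>|J(\Gamma)|$ labels, universal $\Gamma$-calibration implies universal $\Gamma'$-calibration if and only if $J(\Gamma')\subseteq J(\Gamma)$.
3. Every finite set of nonnegative integers containing $0$ and $1$ is a spectrum.

The table gives three examples with $V(\gamma,z)=\psi(\gamma-z)$. The last two losses are both standard smoothings of the absolute loss, yet they behave very differently.

| Loss | $\psi(x)$ | $\beta(t)$ | Certifies on |
|---|---|---|---|
| squared | $x$ | $1$ | at most 2 labels |
| log-cosh | $\tanh x$ | $1-t^2$ | at most 3 labels |
| pseudo-Huber | $x/\sqrt{1+x^2}$ | $(1-t^2)^{3/2}$ | every label space |

We first determine exactly what the tests for $\Gamma$ check.

**Lemma 7.** On $d$ labels, $F$ is universally $\Gamma$-calibrated if and only if
$$h(n;n^j)=0\qquad\text{for all }n\in\mathbb R^d\text{ and }j\in J(\Gamma).\tag{1}$$

*Proof.* Suppose $F$ is universally $\Gamma$-calibrated. The case $j=0$ is automatic. Since $V(z,z)=0$, we have $c:=\partial_\gamma V(0,0)=-\partial_zV(0,0)>0$. Thus the calibrated sweeps $V(s\theta,s\,a(\cdot))/(cs)$ converge to $\theta-a$ as $s\downarrow0$. By Lemma 3(c) and (a), $\Phi\equiv0$. This is the case $j=1$.

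Every $n\in I_\gamma^d$ equals $V(\gamma,v)$ for some statistic $v$, and the corresponding sweep has velocity $\beta_\gamma(n)$ there. So when $\Phi\equiv0$, Lemma 3(b) shows that universal $\Gamma$-calibration is equivalent to
$$h(n;\beta_\gamma(n))=0\qquad\text{for all }\gamma\text{ and all }n\in I_\gamma^d.\tag{2}$$
For any $n\in\mathbb R^d$ and small $\lambda>0$, applying (2) to $\lambda n$ gives $h(n;\beta_\gamma(\lambda n))=0$. Differentiating $j$ times at $\lambda=0$ gives $\beta_\gamma^{(j)}(0)\,h(n;n^j)=0$. This proves (1).

Conversely, assume (1). The case $j=1$ gives $\Phi\equiv0$. For $n\in I_\gamma^d$, the function $\lambda\mapsto h(n;\beta_\gamma(\lambda n))$ is analytic near $[0,1]$, and its Taylor series at $0$ vanishes. So it vanishes at $\lambda=1$, which is (2). ∎

Next we construct forecasts that satisfy any prescribed finite set of these identities and violate another.

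**Lemma 8.** Let $J\supseteq\{0,1\}$ be a finite set of nonnegative integers, let $k\notin J$ be a nonnegative integer, and let $d=|J|+1$. There is a forecast on $d$ labels with $h(n;n^j)=0$ for all $n$ and all $j\in J$, but with $h(n;n^k)\ne0$ for some $n$. Moreover, $F$ has a density on the simplex, and every label has positive probability given $X$.

*Proof.* **The polynomials.** Let $D(n;b)=\sum_yD_y(n)b_y$ be the determinant of the $d\times d$ matrix whose rows are $n^j$ for $j\in J$, followed by $b$. Each cofactor $D_y$ is a homogeneous polynomial of degree $N=\sum_{j\in J}j\ge1$.

For $j\in J$ we have $D(n;n^j)=0$, because a row is repeated. In particular, $\sum_yD_y=0$. The polynomial $D(n;n^k)$ is nonzero, because the monomials in its expansion are distinct. Choose $n_*$ with entries of both signs such that $D(n_*;n_*^k)\ne0$.

**The perturbation.** The hyperplane $n_*\cdot x=0$ meets the open orthant $(0,\infty)^d$. Let $\chi\ge0$ be smooth, compactly supported in that orthant, and positive at some point of the hyperplane. Define
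$$\varphi(x)=(n_*\cdot x)^{N-1}\chi(x),\qquad A_n(c)=\int_{n\cdot x\ge c}\varphi(x)\,dx\quad(n\ne0).$$
Each $A_n$ is smooth. Also $A_{n_*}'(c)=-c^{N-1}\rho(c)$, where $\rho$ is the density of the image of $\chi\,dx$ under $x\mapsto n_*\cdot x$. Hence
$$A_{n_*}^{(N)}(0)=-(N-1)!\,\rho(0)\ne0.$$

Set $g_y=D_y(\partial_1,\dots,\partial_d)\varphi$, so that $\sum_yg_y=0$. We now use the usual differentiation rule for Radon transforms. Applying $D_y(\partial_u)$ at $u=0$ to the identity $\int_{n\cdot x\ge0}\varphi(x+u)\,dx=A_n(n\cdot u)$ gives
$$\int_{n\cdot x\ge0}g_y(x)\,dx=D_y(n)\,A_n^{(N)}(0).\tag{3}$$

**The data distribution.** Let $X$ be uniform on a compact box $B\subset(0,\infty)^d$ containing the support of $\varphi$. Let the forecast be $f(x)=x/\|x\|_1$. Let the true label distribution be $f(x)+\eta g(x)$, with $\eta>0$ small enough that all its entries are positive. By (3), for $n\ne0$,
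$$h(n;b)=\frac{\eta}{\operatorname{vol}B}\,A_n^{(N)}(0)\,D(n;b).$$
This vanishes when $b=n^j$ with $j\in J$, and it is nonzero at $(n_*;n_*^k)$. For $n=0$ the required identities are trivial. ∎

*Proof of Theorem 3.* Suppose $d\le|J(\Gamma)|$, and pick $d$ exponents from $J(\Gamma)$. The determinant of the corresponding vectors $n^j$ is a nonzero polynomial, so these vectors span $\mathbb R^d$ for a dense set of $n$. For a universally $\Gamma$-calibrated forecast, Lemma 7 gives $h(n;\cdot)=0$ on that set, and Lemma 1 gives full calibration. If $J(\Gamma)$ is infinite, Lemma 1 extends this to every label space.

Suppose instead that there are more than $|J(\Gamma)|$ labels. Take the forecast from Lemma 8 with $J=J(\Gamma)$, and give all extra labels probability zero under both the forecast and the truth. By Lemma 7 it is universally $\Gamma$-calibrated. It is not fully calibrated, since $h\not\equiv0$. This proves part 1.

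If $J(\Gamma')\subseteq J(\Gamma)$, Lemma 7 gives the implication in part 2. Otherwise, use Lemma 8 with $k\in J(\Gamma')\setminus J(\Gamma)$.

For part 3, the mean has spectrum $\{0,1\}$. For any larger finite $J$, put
$$\beta(t)=1+2|J|\,t-\sum_{j\in J,\ j\ge2}t^j.$$
We have $\beta(0)=1$, $\beta(-1)<0$, and $\beta(t)\to-\infty$ as $t\to\infty$. So the solution of $\psi'=\beta(\psi)$ with $\psi(0)=0$ stays between the nearest roots of $\beta$ on either side of $0$. It is therefore defined and analytic on all of $\mathbb R$, with $\psi'>0$. The property identified by $\psi(\gamma-z)$ has spectrum $J$. ∎

## 6 Applications

Suppose a regulator backtests a risk model by checking one risk measure on every position $v(Y)$, within each group of interest. We determine for several standard families whether this validates the whole model.

**Distortion risk measures.** By [NR23], means and quantiles are essentially the only distortion risk measures that are sensible for calibration. For atomless models, Theorem 2 shows that one Value at Risk level suffices. For models with finitely many scenarios, the mean and all quantiles together can fail.

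**Coherent risk measures.** The elicitable law-invariant coherent risk measures are the expectiles of level $\tau\ge\frac12$ [Z16]. All of them except the mean certify every model.

**Shortfall risk measures.** These are identified by $V(\gamma,z)=\ell(0)-\ell(z-\gamma)$, where we take $\ell$ convex and strictly increasing. For analytic $\ell$, convexity rules out every intermediate level of the hierarchy.

### 6.1 Formal statements

**Theorem 4 (Means and Quantiles Do Not Certify).** There is a forecast on four labels that is universally calibrated for the mean and for every quantile level $\tau\in(0,1)$, but is not fully calibrated.

*Proof.* Take the forecast of Lemma 8 with $J=\{0,1,2\}$. It is universally mean-calibrated and not fully calibrated.

Fix $\tau$ and $v$. With $\sigma$ the logistic function, consider
$$V_s(\gamma,z)=\sigma\Big(\frac{\gamma-z}{s}+\sigma^{-1}(\tau)\Big)-\tau.$$
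Here $\beta(t)=(t+\tau)(1-\tau-t)/s$, so the spectrum is $J$. By Lemma 7, the sweep $V_s(\gamma,v)$ is calibrated. Call its root $T_s$.

Almost surely no set of labels has forecast probability exactly $\tau$. Hence $T_s\to q_v$ as $s\downarrow0$. On the event $\{q_v=z\}$, the quantity $V_s(T_s,v(y))+\tau$ tends to $1$ if $v(y)<z$, and to $0$ if $v(y)>z$. If $v(y)=z$, the root equation shows that it tends to
$$\theta=\frac{\tau-F(v<z)}{F(v=z)}\in(0,1).$$
Test calibration against the indicator of a small interval around $z$, and let $s\downarrow0$. We obtain
$$\mathbb E\big[\mathbf 1\{q_v=z\}\big(\mathbf 1\{v(Y)<z\}+\theta\,\mathbf 1\{v(Y)=z\}-\tau\big)\big]=0.$$
Every label has positive probability given $X$. So whenever $\Pr[q_v=z]>0$,
$$\Pr[v(Y)<z\mid q_v=z]<\tau<\Pr[v(Y)\le z\mid q_v=z].$$
Thus $z$ is the conditional $\tau$-quantile. ∎

The $\tau$-expectile is identified by $\psi(\gamma-z)$, where $\psi(x)=x+\kappa|x|$ and $\kappa=1-2\tau$. It is not analytic when $\tau\ne\frac12$, and it needs its own argument, which is in Appendix B.

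**Theorem 5 (One Expectile Certifies).** For each $\tau\in(0,1)\setminus\{\frac12\}$, the $\tau$-expectile certifies all forecasts on every label space.

**Theorem 6 (Analytic Shortfall Risk Measures).** Let $\ell:\mathbb R\to\mathbb R$ be analytic, convex and strictly increasing. Its shortfall risk measure certifies all forecasts on every label space, unless it is the mean or an entropic risk measure $\lambda^{-1}\log\mathbb E[e^{\lambda Z}]$. These exceptions fail on three labels.

*Proof.* Convexity and strict monotonicity give $\ell'>0$ and $\ell(x)\to\infty$ as $x\to\infty$. In particular, the property is analytic. Its function $\beta_\gamma$ does not depend on $\gamma$, so a finite spectrum means that $\ell'=p(\ell)$ for a polynomial $p$.

If $\deg p\ge2$, then $\ell'\ge c\,\ell^2$ for some $c>0$ and all large $x$. This forces $\ell$ to blow up at a finite point. So $p$ is affine, and $\ell$ is affine or exponential. These cases give the mean and the entropic risk, each with spectrum $\{0,1\}$. Theorem 3 finishes the proof. ∎

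## A The Nearly Linear Bound (Proof of Theorem 2)

We use three classical facts of approximation theory; see [DL93].

1. (Bernstein.) If a trigonometric polynomial $U$ has frequencies in $[-\sigma,\sigma]$, then $\|U'\|_\infty\le\sigma\|U\|_\infty$ and $|U(z)|\le e^{\sigma|\operatorname{Im}z|}\|U\|_\infty$. Norms are over $\mathbb R$.
2. (Bernstein.) A polynomial $p$ of degree at most $M$ satisfies $|p'(0)|\le(M/r)\sup_{[-r,r]}|p|$.
3. (Jackson.) A 4-periodic 1-Lipschitz function is uniformly within $O(1/m)$ of a real trigonometric polynomial with frequencies in $[-\pi m/2,\pi m/2]$.

Fix $|a|,|b|\le1$, and set $M=\lceil\log_2(1/\varepsilon)\rceil$.

**One frequency scale.** Let $U$ be a real trigonometric polynomial with frequencies in $[-\sigma,\sigma]$, where $\sigma\ge1$, and suppose $\|U\|_\infty\le1/\sigma$. By Fact 1, $U$ satisfies the assumptions of Lemma 6. On the strip $S=\{|\operatorname{Im}z|\le1/\sigma\}$ it also satisfies $|U|\le e/\sigma$ and $|U'|\le e$.

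For complex $|t|\le\frac13$, the map $z\mapsto a(F)-t\,b(F)\,U(z)$ therefore sends $S$ into itself and contracts distances by a factor $e/3<1$. Its fixed point extends $T_t$ to complex $t$. It is a uniform limit of iterates, so it is holomorphic for $|t|<\frac13$. Hence
$$H(t)=t\,\mathbb E[U(T_t)\,b(R)]$$
is holomorphic on this disc, with $|H|\le2e/3<2$.

By Cauchy's estimates, the degree-$M$ Taylor polynomial of $H$ differs from $H$ by at most $2\cdot2^{-M}\le2\varepsilon$ on $[-\frac16,\frac16]$. Lemma 6 bounds $|H|$ by $2\varepsilon/c$ on that interval. Fact 2 now gives
$$\big|\mathbb E[U(a(F))\,b(R)]\big|=|H'(0)|\le6M\Big(\frac{2\varepsilon}{c}+2\varepsilon\Big)\le\frac{24M\varepsilon}{c}.\tag{4}$$

**Summing over scales.** Extend a 1-Lipschitz $W:[-1,1]\to[-1,1]$ by reflection to a 4-periodic function. By Fact 3, choose $P_j$ with frequencies at most $\sigma_j=2^j\pi/2$ and $\|W-P_j\|_\infty=O(2^{-j})$. Write
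$$W=P_0+\sum_{j=1}^M(P_j-P_{j-1})+(W-P_M).$$
Each of the first $M+1$ terms is a bounded multiple of a function to which (4) applies, with an absolute bound on the multiple. The last term is uniformly $O(\varepsilon)$. Therefore
$$\big|\mathbb E[W(a(F))\,b(R)]\big|=O(M^2\varepsilon/c).\qquad∎$$

## B Expectiles (Proof of Theorem 5)

By Lemma 1, we may assume that there are $d$ labels with $2\le d<\infty$. Let $F$ be universally calibrated for the expectile, and recall that $0<|\kappa|<1$.

**Two sweeps through every point.** The function $\psi$ is a bijection of $\mathbb R$. So a calibrated sweep $n_\gamma=\psi(\gamma-v)$ passes through every point of $\mathbb R^d$. Its positive coordinates move at speed $1+\kappa$, and its negative coordinates at speed $1-\kappa$.

The reflected sweep $\gamma\mapsto-n_{-\gamma}$ is also calibrated, and it has these two speeds exchanged. Thus sweeps of both kinds pass through every point.

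**Means are calibrated.** Fix $n$. Let $e_y=1$ if $n_y\ge0$ and $e_y=-1$ otherwise. The vectors $e^\pm=1\pm\kappa e$ are strictly positive. For small $\delta>0$, all points
$$n(s,t)=n+se^++te^-,\qquad(s,t)\in[0,\delta]^2,$$
have the same sign vector $e$. The horizontal and vertical segments of this square therefore trace pieces of calibrated sweeps.

By Lemma 2 and $h(\cdot\,;1)=0$, the function $\phi(s,t)=\Phi(n(s,t))$ is Lipschitz on the closed square, and almost everywhere
$$\partial_s\phi=\kappa\,h(n(s,t);e)=-\partial_t\phi.$$
A Lipschitz function with $(\partial_s+\partial_t)\phi=0$ almost everywhere is constant along diagonals. Since $e^++e^-$ is the constant vector $2$, we get $\Phi(n+r)=\Phi(n)$ for small scalars $r\ge0$.

The same argument on $[-\delta,0]^2$, now counting zero coordinates as negative, covers small $r\le0$. So $r\mapsto\Phi(n+r)$ is locally constant. It vanishes for very negative $r$, and hence $\Phi\equiv0$.

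**Each label is calibrated.** Lemma 3(b), applied to the sweeps of the first kind, now gives $\kappa\,h(n;e)=0$. Since $\kappa\ne0$,
$$h\Big(n;\frac{1+e}2\Big)=0\qquad\text{for every }n.$$
Fix a label $y$. Take $n_y=t>0$, and $n_z=-u_z<0$ for $z\ne y$. Then $(1+e)/2$ is the indicator of $y$. On $\{F_y>0\}$, put $\rho=(F_z/F_y)_{z\ne y}$. The identity becomes
$$\mathbb E\big[\mathbf 1\{F_y>0,\ u\cdot\rho\le t\}\,(\mathbf 1\{Y=y\}-F_y)\big]=0.$$
Integrating against $e^{-t}\,dt$ shows that the finite signed measure
$$B\mapsto\mathbb E\big[\mathbf 1\{F_y>0,\ \rho\in B\}\,(\mathbf 1\{Y=y\}-F_y)\big]$$
on $[0,\infty)^{d-1}$ has Laplace transform zero at every strictly positive $u$. So this measure is zero.

On $\{F_y>0\}$, the vector $\rho$ determines $F$. Hence $\Pr[Y=y\mid F]=F_y$ there. The labels with $F_y>0$ thus carry conditional probability one, so the equality also holds where $F_y=0$. Therefore $F$ is fully calibrated. ∎
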